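# Growing Apart on Different Paths: A Law of Replica Discrepancy for Deep Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that differ only in initialization can agree early in training, separate, and then agree again. Luo and Dong observed this double descent in vision models and proved it for a linear network with three weights, whose replicas traverse one learning curve at different times. We prove it for a class of nonlinear networks of arbitrary fixed depth that memorize $N$ binary labels on well-conditioned high-dimensional inputs, with all layers trained by gradient flow. Here the replicas share no learning curve: during memorization, each stays a constant distance from the entire trajectory of the other. For nearly orthogonal inputs we determine the discrepancy exactly as $N\to\infty$, by a formula that does not involve the architecture. With squared loss and one group of inputs, two replicas at training loss $L$ have discrepancy $2L(1-L/L_*)$, where $L_*$ is the loss before memorization. At matched loss, the height of the resurgence is then set by the label noise alone.

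## 1. Introduction

Two networks that have reached the same predictions might be expected to keep them under identical training. Luo and Dong [1] found otherwise. In ResNets and vision transformers, the symmetric KL divergence between independently initialized replicas falls, rises, and falls again. The variety of models showing this pattern calls for an explanation that does not depend on the architecture.

The theory in [1] treats a width-one linear network with one weak input direction. Its replicas follow a common curve with random delays. The resurgence therefore has a random height and vanishes after a time shift. Yet in the experiments of [1], nine pairs of ResNet seeds all peak between 0.33 and 0.38 nats, and the peak grows with label noise.

We study nonlinear networks with as many weak directions as samples. The layers between the first and the last may be deep and trained, provided that they are uniformly nondegenerate and have $o(N/\log N)$ parameters. The last layer equilibrates much faster than individual labels are memorized. This confines the predictions to a curved surface, which for squared loss is a sphere whose poles are the early and late points of agreement. Each replica must travel around the sphere, and independent replicas leave the first pole in orthogonal directions.

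The paper makes three contributions.

- **Double descent in deep nonlinear networks.** We prove every stage for cross-entropy and squared loss, from initialization of constant scale to convergence.
- **Separation beyond timing.** No reparameterization of training time removes the resurgence.
- **An exact law.** For nearly orthogonal inputs, the discrepancy is determined by statistics that each replica can compute alone. The formula is the same for every depth, width, and activation in our class.

The main difficulty is to show that feature learning does not erase the initialization before memorization ends. We do so by approximating the whole training history with a bounded number of gradient steps and bounding their relative entropy.

## 2. Related work

**Staged learning and initialization.** Stages and initialization-dependent delays are well studied in linear networks [2, 3]. Luo and Dong [1] turn such delays into replica discrepancy, and Wang and Yang [4] derive random delays in a tuned tanh network. Analyses of nonlinear networks often impose a fast last layer through its learning rate [5, 6]. Montanari and Urbani [7] separate the time scales of learning and overfitting using dynamical mean-field theory. Closest to our mechanism is the *central path* of Han, Papyan, and Donoho [8], on which the last layer is optimal for the current features. They observe it empirically and analyze freely optimized features, assuming both this optimality and a full-rank within-class covariance. We derive the corresponding properties from the training dynamics and apply them to pairs of runs.

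**Double descent.** Epoch-wise double descent concerns the test risk of one model [9, 10]. Initialization variance has been computed for random-feature models [11, 12], where the features stay fixed. High-dimensional inputs with label noise are a standard setting for benign overfitting [13]. We use similar data to compare two feature-learning trajectories on the training set.

**Predictive reproducibility.** Jiang et al. [14] equate test disagreement with test error, assuming that the ensemble is calibrated. Ranjan and Gneiting [15] show that averaging distinct calibrated forecasts destroys calibration. Our identity uses related algebra, but its calibration conditions concern individual networks and are proved. Eaton et al. [16] give upper bounds on disagreement. Mean-field analyses [17, 18] control fluctuations that vanish as the width grows. Our discrepancy stays of constant order as width and sample size grow together.

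## 3. Replica discrepancy in nonlinear networks

We first specify the networks and the comparison, then state the assumptions and give examples.

### 3.1 Controlled replicas and measurements

Sample $i\le N$ has a group $g_i\in\{1,\dots,k\}$, a unit vector $\xi_i\in\mathbb R^d$, and a label $y_i\in\{0,1\}$. The group is the strong feature and $\xi_i$ is the weak one. The network outputs

$$z_i=b_{g_i}+v\cdot\phi_\theta(h_i,g_i),\qquad h_i=W\xi_i\in\mathbb R^n .$$

We call $\phi_\theta$ the *trunk* and $u=(b,v)$ the *readout*. The vector $b$ is a skip connection from the strong feature. For $k=1$ it is the usual output bias. As in [1], a two-class problem with inputs $\pm(1,\xi_i)$ and an odd network reduces to $k=1$, with $y_i=0$ marking the flipped labels.

We write $|\cdot|$ for Euclidean and Frobenius norms. For arrays indexed by samples, $\langle a,a'\rangle=N^{-1}\sum_i a_i\cdot a_i'$ and $\|a\|^2=\langle a,a\rangle$.

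The training loss is $L=\operatorname{avg}_i\ell(z_i,y_i)$. For **cross-entropy**, $\ell=\log(1+e^z)-yz$ and the link $\mu$ is the sigmoid. For **squared loss**, $\ell=\frac12(z-y)^2$ and $\mu(z)=z$. Predictions are $p=\mu(z)$ and residuals are $r=y-p$. All parameters follow gradient flow,

$$\dot u=-\nabla_uL,\qquad \dot W=-\nabla_WL,\qquad \dot\theta=-\lambda\nabla_\theta L .$$

The last gradient is taken on the parameter manifold $\Theta$ below. The rate $\lambda>0$ is arbitrary and may depend on $N$.

Replicas $0$ and $1$ differ only in their independent initializations. We compare them at two possibly different times:

$$S(t,t')=\tfrac12\big\langle p_0(t)-p_1(t'),\,z_0(t)-z_1(t')\big\rangle .$$

For cross-entropy, $S(t,t)$ is exactly the symmetric KL measured in [1].

Let $\pi_g$ be the fraction of samples in group $g$ and $\bar y_g$ their mean label. The best predictor using only the group has $p_{*i}=\bar y_{g_i}$. Denote its logits by $z_*$, its readout by $u_*=(b_*,0)$, and its loss by $L_*$. Thus $L_*$ measures the label noise.

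### 3.2 Architectures and data

Fix a constant $\Gamma\ge2$. Everything else may vary with $N$. For a unit vector $e$, call $\psi=e\cdot\phi_\theta(\cdot,g)$ a *feature*.

**(H1) Data.** The Gram matrix $G=(\xi_i\cdot\xi_j)$ satisfies $\Gamma^{-1}I\preceq G\preceq\Gamma I$. Every *cell* $\{i:g_i=g,\ y_i=y\}$ has at least $N/\Gamma$ samples.

**(H2) Trunk.** The parameter $\theta$ lies in a compact smooth boundaryless manifold $\Theta\subset\mathbb R^P$, possibly a point, and $\phi$ is $C^2$ in $(\theta,h)$. With $\zeta\sim\mathcal N(0,I_n)$, every feature satisfies

$$\Gamma^{-1}\le|\nabla\psi|\le\Gamma,\qquad|\nabla^2\psi|\le\Gamma,\qquad|\mathbb E\psi(\zeta)|\le\Gamma .$$

For squared loss only, we also require $|\psi|\,|\nabla^2\psi|\le\Gamma$.

**(H3) Size.** We have $(n+P)\log N=o(N)$ and $\operatorname{diam}\Theta\le N^\Gamma$. Both $\psi(h)$ and $\nabla\psi(h)$ are $K(1+|h|/\sqrt n)$-Lipschitz in $\theta$, with $K\le N^\Gamma$.

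**(H4) Initialization.** The entries of $W$ are independent standard Gaussians. Independently, $(u,\theta)$ has a density supported in $\{|v|\ge\Gamma^{-1},\ |u|\le\Gamma\}$.

Under (H1), the input covariance has $N$ weak directions, each of scale $N^{-1/2}$. The Gram condition holds with high probability for uniform points on the sphere when $d/N$ is at least a constant greater than one. Apart from the cell sizes, the labels are arbitrary.

**Two-layer networks.** Let $\phi(h)=\sigma(h)$ coordinatewise, where $\sigma$ has Gaussian mean zero, $\sigma'\in[\Gamma^{-1},\Gamma]$, and $|\sigma''|\le\Gamma$. A centered smooth leaky ReLU qualifies. For cross-entropy the assumptions hold with $K=0$ at every width $n=o(N/\log N)$. Linear $\sigma$ also meets the squared-loss condition.

**Deep residual networks.** Start from $h+c_g$ and apply any fixed number of blocks

$$h\mapsto h+\tfrac12A_l\tanh(B_lh+c_l'),$$

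with trained orthogonal matrices and trained unit bias vectors. Each block's Jacobian has singular values in $[\frac12,\frac32]$. A feature's Hessian is a sum of terms $J^\top\operatorname{diag}(w)J$ with $|J|_{\rm op}$ and $|w|$ bounded. Removing the biases makes the feature odd and changes it by a bounded amount. Hence the assumptions hold for cross-entropy when $n^2\log N=o(N)$. At fixed width, normalizing each branch input to $h/\sqrt{1+|h|^2/n}$ makes the Hessian $O(|h|^{-2})$, so squared loss is covered too.

## 4. Interpreting the phenomenon

We split the discrepancy into a term computed from separate runs and two remainders.

### 4.1 An exact decomposition

For $a\in\mathbb R^N$, let $\Delta_ga$ be its mean on cell $(g,1)$ minus its mean on cell $(g,0)$. Put $w_g=\pi_g\bar y_g(1-\bar y_g)$ and

$$\Lambda=\frac12\sum_gw_g\Big[\Delta_gz_0\,(1-\Delta_gp_1)+\Delta_gz_1\,(1-\Delta_gp_0)\Big].\tag{1}$$

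Let $\Pi$ and $\Pi_c$ project onto vectors constant on groups and on cells, respectively, and write $a^\perp=a-\Pi_ca$. Then

$$S=\Lambda+\frac12\sum_{j=0,1}\Big[\langle\Pi r_{1-j},z_j\rangle-\langle r_j,z_j\rangle\Big]-\frac12\sum_{j=0,1}\langle p_j,z_{1-j}^\perp\rangle .\tag{2}$$

To check this, write $2S=\langle r_1-r_0,z_0-z_1\rangle$ and split the cross terms using $I=\Pi+(\Pi_c-\Pi)+(I-\Pi_c)$. Then use $r^\perp=-p^\perp$ and $\langle(\Pi_c-\Pi)a,a'\rangle=\sum_gw_g\Delta_ga\,\Delta_ga'$.

The first remainder vanishes when both readouts are stationary. The second measures whether the replicas fit the same samples better than their cell averages.

### 4.2 Why a stationary readout forces a detour

Take squared loss and $k=1$. A stationary readout satisfies $\langle y-z,z-z_*\rangle=0$, so $z$ lies on the sphere with diameter $[z_*,y]$. In particular, the network cannot fit every label halfway, which would place it at the center. At loss $L_*/2$ it lies on the equator. Two equatorial points in orthogonal directions have $S=L_*/2$, however well their training times are matched.

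## 5. A law for replica discrepancy

Below, "with high probability" means with probability tending to one over the two initializations as $N\to\infty$. Proofs are in the supplement.

### 5.1 Three stages without a common curve

**Theorem 1 (Double descent beyond time shifts).** Assume (H1)–(H4), with either loss, and fix $\varepsilon,\tau_0>0$. There are $c,C>0$ depending only on $\Gamma$, and $c_\varepsilon>0$ depending only on $\Gamma$ and $\varepsilon$, such that the following hold with high probability.

1. *Initial discrepancy.* $S(0,0)\ge c$.
2. *Early agreement.* $S(t,t)\le C/t+o(1)$, uniformly over $0<t\le\tau_0N$.
3. *Separation.* Whenever $\varepsilon\le L_0(t)\le L_*-\varepsilon$,
$$\inf_{t'\ge0}S(t,t')\ge c_\varepsilon .$$
If $\varepsilon$ is small enough in terms of $\Gamma$, these times $t$ form an interval of length at least $N$ that begins after $\tau_0N$.
4. *Late agreement.* $L_0(t)$, $L_1(t)$, and $S(t,t)$ tend to zero as $t\to\infty$.

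**How initialization survives early agreement.** The replicas first agree because both shrink $v$ toward zero, which hides their random features. Memorization requires $v$ to grow again. Until the loss is small, the vectors $h_i$ have moved only a bounded root-mean-square distance, and much of their initial randomness remains. The readout cannot expose the stored labels without also exposing this randomness.

### 5.2 The exact discrepancy

The next result assumes $|G-I|_{\rm op}\to0$, which holds for uniform spherical inputs when $d/N\to\infty$.

**Theorem 2 (Discrepancy law).** Assume (H1)–(H4) and $|G-I|_{\rm op}\to0$. For all $\varepsilon,\delta>0$ there is a constant $t_1$ with the following property. With high probability, there are sets $E_0,E_1\subset[0,\infty)$ of Lebesgue measure at most $t_1$ such that

$$|S(t,t')-\Lambda(t,t')|\le\delta$$

whenever $t\notin E_0$, $t'\notin E_1$, and $L_0(t),L_1(t')\ge\varepsilon$. If $\lambda K^2\to0$, one may take $E_0=E_1=[0,t_1]$.

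The exceptional times allow for rapid changes in the trunk. Their total length is bounded, while memorization lasts at least $N$. The condition $\lambda K^2\to0$ is automatic for the two-layer networks above. For a fixed deep architecture it holds whenever $\lambda\to0$, however slowly.

### 5.3 Discrepancy and training loss

**Corollary 1 (A universal parabola).** In Theorem 2, take squared loss, $k=1$, and $\lambda K^2\to0$. For each $\delta>0$ there is a constant $t_1$ such that, with high probability, for all $t,t'\ge t_1$,

$$\left|S(t,t')-\Big(L_0(t)+L_1(t')-\frac{2L_0(t)L_1(t')}{L_*}\Big)\right|\le\delta .\tag{3}$$

With $\bar L=(L_0+L_1)/2$, the limiting value is

$$2\bar L\Big(1-\frac{\bar L}{L_*}\Big)+\frac{(L_0-L_1)^2}{2L_*}.$$

The second term is the contribution of unequal timing. The first persists under perfect synchronization. Since $\bar L$ passes continuously from $L_*$ to zero, the resurgence at equal times reaches at least $L_*/2-\delta$. When $L_0=L_*/2$, the limit equals $L_*/2$ for *every* value of $L_1$.

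Let $\operatorname{Ent}$ denote binary entropy in nats, with inverse taking values in $[0,\frac12]$.

**Corollary 2 (Symmetric KL).** In Theorem 2, take cross-entropy and $k=1$. The constant $t_1$ and the exceptional sets can be chosen so that, at all covered times with $L_0,L_1\le L_*$,

$$S\ge\frac{(L_*-L_0)\operatorname{Ent}^{-1}(L_1)+(L_*-L_1)\operatorname{Ent}^{-1}(L_0)}{4\bar y(1-\bar y)}-\delta .$$

For 10% label flips and $L_0=L_1=0.2$, the fraction exceeds $0.034$ nats, for every architecture in our class.

### 5.4 A width control

The size condition cannot be relaxed to allow $n\gg N$. Take $\phi(h)=h$, $G=I$, $k=1$, squared loss, and $n/N\to\infty$. If $H$ has rows $h_i$, then

$$\dot r=-\big[\Pi+(HH^\top+|v|^2I)/N\big]r .$$

With high probability, the bracket equals $(n/N)(I+o(1))$ in operator norm while the parameters remain within unit distance of initialization. The residual then decays exponentially and the parameter path has length $O(\sqrt{N/n})$, so it never leaves that region. Thus $S(t,t)=e^{-2nt/N}S(0,0)+o(1)$ uniformly in $t$, and there is no resurgence.

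## 6. Discussion and Conclusion

In the networks studied here, memorizing label noise forces replicas apart. The separation survives every alignment of training times, and for nearly orthogonal inputs its size obeys one formula across architectures. This is consistent with the stable, noise-dependent ResNet peaks reported in [1].

Those experiments remain outside our assumptions. We treat gradient flow, binary labels, $d\ge N$, and training-set discrepancy. Assumption (H2) excludes plain ReLU trunks, and (H3) leaves memorization to the first layer. Identity (2), however, holds for any two binary classifiers. Measuring its remainders would test the mechanism in other networks.

---

# Supplementary Material

Appendix A bounds the motion of the features. Appendix B shows that they retain their randomness and deduces that the readout stays bounded. Appendices C and D prove the theorems.

Constants $c,C$ depend only on $\Gamma$, and $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. They do not depend on the auxiliary parameters $R$ and $M$ below. We take $N$ large after fixing all these parameters. Choose $\varepsilon_0>0$, depending only on $\Gamma$, with $L_*\ge2\varepsilon_0$. It suffices to treat $\varepsilon\le\varepsilon_0$.

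## A. Exact dynamics and bounded feature motion

### A.1 Identities for one replica

Let $H$ be the matrix with rows $h_i$, let $H_{\rm in}=H(0)$, and let $\psi(H)$ be the vector of feature values. Along the trajectory take $e=v/|v|$, or a fixed unit vector when $v=0$. Writing $X(t)$ for the resulting $\psi(H(t))$, we have

$$z=b+|v|X,$$

where $b$ is read as a group-constant vector. Put $q=L_*-L$ and $\tau=t/N$. In Appendices A–C, $q'$, $H'$, and $A'$ are derivatives in $\tau$.

Loss descent gives $\int(|\dot u|^2+|\dot W|^2)\,dt\le L(0)$, so the flow exists for all positive times. For both losses, $\|r\|^2\le2L$. With $F_i=r_i\nabla\psi(h_i)$, differentiation gives

$$H'=|v|\,GF,\qquad q'\ge\Gamma^{-3}|v|^2\|r\|^2+N|\nabla_uL|^2,\qquad u\cdot\dot u=\langle r,z\rangle .\tag{4}$$

For cross-entropy, $\ell(z_i,y_i)+r_iz_i=\operatorname{Ent}(p_i)=\operatorname{Ent}(|r_i|)$. By concavity,

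$$L+\langle r,z\rangle=\operatorname{avg}_i\operatorname{Ent}(p_i)\le\operatorname{Ent}(\operatorname{avg}_i|r_i|).\tag{5}$$

Let $\mathcal L_t(\cdot)$ be the loss as a function of the readout, with the other parameters frozen at time $t$. It is convex, so every fixed $u^\circ$ satisfies

$$\frac{d}{dt}\tfrac12|u-u^\circ|^2\le\mathcal L_t(u^\circ)-L(t).\tag{6}$$

Since $\mathcal L_t(u_*)=L_*$ and $L$ is nonincreasing, integration gives $q(t)\ge-C/t$.

Finally, $y-p_*$ is orthogonal to group-constant vectors, and $\ell$ is convex and uniformly convex near the bounded values $z_{*i}$. Expanding at $z_*$ gives

$$c\operatorname{avg}_i\min\{1,(z_i-z_{*i})^2\}\le|v|\langle y-p_*,X\rangle-q .\tag{7}$$

### A.2 Initial features

The matrix $G^{-1/2}H_{\rm in}$ is standard Gaussian. By Gaussian concentration [19], every function $Q$ that is $B$-Lipschitz for $\|\cdot\|$ satisfies

$$\mathbb P\big(|Q(H_{\rm in})-\mathbb EQ(H_{\rm in})|>\delta\big)\le2e^{-N\delta^2/(2\Gamma B^2)}.\tag{8}$$

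This bound survives a union over $e^{o(N)}$ functions.

**Lemma 1.** There is an event $\mathcal E$ of high probability on which

$$\|H_{\rm in}\|\le2\sqrt n,\qquad\sup_\psi\|\psi(H_{\rm in})\|\le C,\qquad\sup_\psi|\langle y-p_*,\psi(H_{\rm in})\rangle|=o(1).$$

*Proof.* Each row of $H_{\rm in}$ is standard Gaussian because $G_{ii}=1$. Hence $\mathbb E\|H_{\rm in}\|^2=n$, and the Gaussian Poincaré inequality gives $\mathbb E\|\psi(H_{\rm in})\|^2\le2\Gamma^2$. The vector $\mathbb E\psi(H_{\rm in})$ is group-constant, so the last inner product has mean zero.

By (H2), $e$ has at most $n$ coordinates. When $\|H_{\rm in}\|\le2\sqrt n$, the vector $\psi(H_{\rm in})$ is $N^{O(1)}$-Lipschitz in $(\theta,e)$. Apply (8) on a net of size $\exp(O((n+P)\log N))=e^{o(N)}$. ∎

We work on $\mathcal E$ from now on. There $L(0)\le C$, and $L(0)\ge L_*-o(1)$ by (7).

### A.3 A bound independent of the plateau length

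Fix $R>\Gamma$ and let $T=\inf\{t:L(t)\le\varepsilon\text{ or }|u(t)|\ge R\}$, possibly infinite. The next lemma uses a Łojasiewicz-type length argument.

**Lemma 2.** For $t\le T$,

$$|u-u_*|^2+|v|\sqrt{|q|}\le C_\varepsilon q',\qquad\sup_\psi\|\psi(H)\|\le C_\varepsilon,\qquad|b|\le C_\varepsilon(1+|v|).$$

Moreover, $\int_0^{T/N}|v|(1+|u|)\,d\tau\le s_*$ for a constant $s_*=s_*(\Gamma,\varepsilon)$.

*Proof.* We first claim that

$$q'\ge c_\varepsilon\big(|v|^2+|\nabla_uL|^2\big).\tag{9}$$

For squared loss, use (4) and $\|r\|^2\ge2\varepsilon$. For cross-entropy, if $|\langle r,z\rangle|\le\varepsilon/2$, then (5) gives $\|r\|\ge c_\varepsilon$ and (4) again applies. Otherwise $|\nabla_uL|\ge\varepsilon/(2R)$, so $N|\nabla_uL|^2\ge R^2\ge|v|^2$ for large $N$. This proves (9).

By (4), $\|H'\|\le C|v|$. Thus $A=C(1+\int_0^\tau|v|)$, with $C$ large, dominates both $1$ and $\sup_\psi\|\psi(H)\|$.

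Next we bound the biases. Both losses satisfy $\ell(z,0)\ge z-1$ and $\ell(z,1)\ge-z-1$. Averaging over cells gives

$$|b|\le C(1+A|v|).$$

Since $\mu$ is $1$-Lipschitz, we also have $\pi_g|\mu(b_g)-\bar y_g|\le|\partial_{b_g}L|+A|v|$. Therefore $\min\{1,|b-b_*|\}\le C(A|v|+|\nabla_uL|)$. The two bounds together yield

$$|u-u_*|+\|z-z_*\|\le C\big(A|v|+|\nabla_uL|\big).\tag{10}$$

Taylor's theorem in the readout, followed by (10) and (9), gives

$$|q|\le|\nabla_uL|\,|u-u_*|+\tfrac12\|z-z_*\|^2\le C_\varepsilon A^2q'.$$

Since $|v|^2\le C_\varepsilon q'$, it follows that $|v|\sqrt{|q|}\le C_\varepsilon Aq'$. Hence $A'/A\le C_\varepsilon q'/\sqrt{|q|}$ wherever $q\ne0$. Almost everywhere on $\{q=0\}$ we have $q'=0$, and so $v=0$.

The function $q$ is monotone and bounded, so $\int dq/\sqrt{|q|}\le C$. Thus $A\le C_\varepsilon$. The stated bounds follow, using $|v||u|\le C|v|+|u-u_*|^2$ for the integral. ∎

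## B. Persistence of initialization

### B.1 Replacing the training history by finitely many steps

For $\omega=(b,\alpha,e,\theta)$ with $\alpha\ge0$ and $|(b,\alpha)|\le R$, let $\psi$ be the feature given by $(e,\theta)$ and define

$$f_\omega(H)_i=\frac{y_i-\mu(b_{g_i}+\alpha\psi(h_i))}{1+|(b,\alpha)|}\,\nabla\psi(h_i).$$

By (H2), each row map has a symmetric Jacobian of Frobenius norm at most $C$, and $|f_\omega(H)_i|\le C(1+|\psi(h_i)|)$. This is the only use of the additional condition for squared loss.

An *$M$-step map* is a composition

$$\Phi=(I+\eta Gf_{\omega_M})\circ\dots\circ(I+\eta Gf_{\omega_1}),\qquad0\le\eta\le s_*/M .$$

It is $C_\varepsilon$-Lipschitz. By discrete Gronwall, every partial composition moves $H_{\rm in}$ by at most

$$C_\varepsilon\eta\sum_l\big(1+\|\psi_l(H_{\rm in})\|\big),$$

where $\psi_l$ is the feature of $\omega_l$. This quantity is at most $C_\varepsilon$, both on $\mathcal E$ and in root mean square.

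**Lemma 3.** For each $M$ there is a deterministic family $\mathcal X$ of $e^{o(N)}$ maps $\psi\circ\Phi$, with $\Phi$ an $M$-step map, such that on $\mathcal E$,

$$\sup_{t\le T}\ \min_{Y\in\mathcal X}\|X(t)-Y(H_{\rm in})\|\le C_\varepsilon/\sqrt M .$$

*Proof.* Fix a trajectory and change time to $s=\int|v|(1+|u|)\,d\tau\le s_*$. The matrix $H$ is constant whenever this clock is. By (4),

$$dH/ds=Gf_{\omega(s)}(H)$$

for a measurable path $\omega(s)$. The speed is at most $C_\varepsilon$.

We use the randomized Euler argument, as in [20]. Given a final time $s$, put $\eta=s/M$. Choose $s_l$ independently and uniformly in $[(l-1)\eta,l\eta]$, and set $\omega_l=\omega(s_l)$. The quadrature errors

$$U_l=H(l\eta)-H((l-1)\eta)-\eta Gf_{\omega_l}(H(s_l))$$

are independent and centered, with $\|U_l\|\le C_\varepsilon\eta$. The distance $d_l$ between $H(l\eta)$ and the $l$-th iterate satisfies

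$$d_l\le C\eta\sum_{j<l}d_j+C_\varepsilon M\eta^2+\Big\|\sum_{j\le l}U_j\Big\| .$$

Take expectations over the sampled times and apply Gronwall to get $\mathbb Ed_M\le C_\varepsilon/\sqrt M$. Some choice of times attains this bound.

On $\mathcal E$, the vector $\psi(\Phi(H_{\rm in}))$ is $N^{O(1)}$-Lipschitz in the parameters $(\eta,\omega_1,\dots,\omega_M,\theta,e)$. These have dimension $O(M(n+P))$ and range over a set of diameter $N^{O(1)}$. A fixed net gives $\mathcal X$. ∎

### B.2 Features cannot approach a prescribed vector

**Lemma 4.** For every $\beta>0$ there is $\delta=\delta(\Gamma,\varepsilon,\beta)\in(0,1)$, independent of $R$, with the following property. Let $\mathcal C\subset\mathbb R^N$ be a set of $e^{o(N)}$ vectors, independent of $H_{\rm in}$. With high probability,

$$\#\{i:|X_i(t)-a_i|\le\delta\}\le4\beta N\tag{11}$$

for all $t\le T$ and all $a$ within $\|\cdot\|$-distance $\beta\delta$ of $\mathcal C$. The same bound holds for all group-constant $a$.

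*Proof.* Let $\nu$ be the law of $H_{\rm in}$. Fix $a\in\mathbb R^N$, a feature $\psi$, and an $M$-step map $\Phi$, with $M$ large in terms of $\varepsilon$.

*Step 1: the map has bounded relative entropy per sample.* Use the standard Gaussian coordinates $\Xi=G^{-1/2}H$. Step $l$ has Jacobian $I+B_l$, where $B_l$ is symmetric and

$$|B_l|_{\rm op}\le C\eta\le\tfrac12,\qquad|B_l|\le C\eta\sqrt N .$$

Each step is the identity plus a contraction, hence a diffeomorphism. Write the composition as $\Xi+U(\Xi)$, so that $\mathbb E|U|^2\le C_\varepsilon N$. The Jacobian $J_l$ of the first $l$ steps satisfies $|J_l|_{\rm op}\le C_\varepsilon$ and $|J_l-I|\le C_\varepsilon\sqrt N$.

Change of variables and Gaussian integration by parts give

$$\operatorname{KL}(\Phi_\#\nu\,\Vert\,\nu)=\tfrac12\mathbb E|U|^2+\mathbb E\big[\operatorname{tr}(J_M-I)-\log\det J_M\big].$$

Now $J_M-I=\sum_lB_lJ_{l-1}$ and $\log\det(I+B_l)\ge\operatorname{tr}B_l-|B_l|^2$. The traces of the $B_l$ cancel, so the bracket is at most

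$$\sum_l\big(|B_l|\,|J_{l-1}-I|+|B_l|^2\big)\le C_\varepsilon N .$$

Thus $\operatorname{KL}(\Phi_\#\nu\Vert\nu)\le C_\varepsilon N$, independently of the width.

*Step 2: initial features are spread out.* Put $\chi(x)=\min\{1,(2-|x|)_+\}$ and

$$Q(H)=\operatorname{avg}_i\chi\big((\psi(h_i)-a_i)/\delta\big).$$

Since $G\succeq\Gamma^{-1}I$, we may write $H_{\rm in}$ as $\Gamma^{-1/2}$ times a standard Gaussian matrix plus an independent matrix. Condition on the latter. The values $\psi(h_i)$ are then independent. Each is a function $V(\zeta)$ of a standard Gaussian vector, with $c\le|\nabla V|\le C$ and $|\nabla^2V|\le C$.

Let $\kappa(x)=\int_{-\infty}^x\chi((x'-a_i)/\delta)\,dx'$, which lies in $[0,3\delta]$. Gaussian integration by parts gives

$$\mathbb E\big[\kappa'(V)|\nabla V|^2\big]=\mathbb E\big[\kappa(V)(\zeta\cdot\nabla V-\operatorname{tr}\nabla^2V)\big]$$

and

$$\mathbb E(\zeta\cdot\nabla V-\operatorname{tr}\nabla^2V)^2=\mathbb E|\nabla V|^2+\mathbb E|\nabla^2V|^2 .$$

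Hence $\mathbb E\chi((V-a_i)/\delta)\le C\delta$. Using $\delta^{-\chi}\le1+\chi/\delta$ and conditional independence, we obtain

$$\mathbb E_\nu\,e^{N\log(1/\delta)Q}\le(1+C)^N .$$

*Step 3: transfer to the trained features.* Apply the entropy inequality $\mathbb E_{\tilde\nu}F\le\operatorname{KL}(\tilde\nu\Vert\nu)+\log\mathbb E_\nu e^F$ [19] with $\tilde\nu=\Phi_\#\nu$ and $F=N\log(1/\delta)Q$. It gives

$$\mathbb EQ(\Phi(H_{\rm in}))\le C_\varepsilon/\log(1/\delta).$$

Choose $\delta$ to make this at most $\beta$. Then choose $M$ so that the error in Lemma 3 is at most $\beta\delta$.

The function $Q\circ\Phi$ is $C_\varepsilon/\delta$-Lipschitz. By (8), with high probability it is at most $2\beta$ for all maps in $\mathcal X$ and all $a\in\mathcal C$. Replacing the approximating feature vector by $X(t)$ adds at most $\beta$. Moving $a$ by $\beta\delta$ adds at most another $\beta$. This proves (11).

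For group-constant vectors, use a polynomial-size net of those with entries in $[-N,N]$. Clipping larger entries does not affect the count, because $|X_i|\le C_\varepsilon\sqrt N$. ∎

### B.3 Removing the cutoff on the readout

**Lemma 5.** There is $R=R(\Gamma,\varepsilon)$ such that, with high probability, $|u(t)|<R$ for all $t\le T$.

*Proof.* Suppose $T<\infty$ and $|u(T)|=R$. At that time $\langle r,z\rangle=u\cdot\dot u\ge0$ and $L\ge\varepsilon$.

At least $\varepsilon N/2$ samples then satisfy $|z_i|\le C_\varepsilon$. For cross-entropy this follows from (5), since $\operatorname{Ent}(\mu(z))\to0$ as $|z|\to\infty$. For squared loss it follows from $\|z\|\le C$.

If $v\neq0$, these samples satisfy $\big|X_i+b_{g_i}/|v|\big|\le C_\varepsilon/|v|$. Lemma 4 with $\beta=\varepsilon/16$ forces $|v|\le C_\varepsilon/\delta$. Lemma 2 now bounds $|u(T)|$ by a constant independent of $R$. Taking $R$ larger than that constant gives a contradiction. ∎

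Fix this $R$ from now on. Then $T$ is the first time $T_\varepsilon$ at which the loss reaches $\varepsilon$, and $|u|+\|z\|\le C_\varepsilon$ on $[0,T_\varepsilon]$. Since $u\ne u_*$ at $T_\varepsilon$, Lemma 2 gives $q'>0$ there. Thus $L(t)\ge\varepsilon$ exactly when $t\le T_\varepsilon$.

## C. Proof of the three-stage theorem

We repeatedly use $\frac12\|p_0-p_1\|^2\le S\le\frac12\|z_0-z_1\|^2$, which holds because $\mu$ is increasing and $1$-Lipschitz.

### C.1 Initial and intermediate separation

Fix $\alpha>0$. We claim that there is $c(\Gamma,\varepsilon,\alpha)>0$ such that, with high probability,

$$L_0(t)\ge\varepsilon\ \text{ and }\ |v_0(t)|\ge\alpha\quad\Longrightarrow\quad\inf_{t'\ge0}S(t,t')\ge c(\Gamma,\varepsilon,\alpha).\tag{12}$$

At such times $\|r_0\|\ge c_\varepsilon$. This is immediate for squared loss. For cross-entropy, use $\ell(z_i,y_i)\le2|r_i|(1+|z_i|)$ and $\|z_0\|\le C_\varepsilon$. Choose $\varepsilon'\le\varepsilon_0$ with $\sqrt{2\varepsilon'}\le c_\varepsilon/2$. If $L_1(t')\le\varepsilon'$, then $\|p_0-p_1\|\ge c_\varepsilon/2$, which suffices.

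Otherwise, Lemmas 2, 3, and 5 apply to replica 1 at level $\varepsilon'$. Write

$$z_0(t)-z_1(t')=|v_0|\,(X_0(t)-a),\qquad a=\frac{b_1-b_0}{|v_0|}+\frac{|v_1|}{|v_0|}X_1(t').$$

The coefficients in $a$ range over a bounded set of bounded dimension. Take $\beta=1/16$ and the corresponding $\delta$ from Lemma 4 for replica 0. By Lemma 3 for replica 1, all these vectors $a$ lie within $\beta\delta$ of a set of $e^{o(N)}$ vectors. That set depends only on the initialization of replica 1.

Lemma 4 therefore gives $|z_{0i}-z_{1i}|>\alpha\delta$ on at least $3N/4$ samples. By Markov's inequality, at least $3N/4$ samples have $|z_{0i}|\le C_\varepsilon$. On the intersection, $(p_{0i}-p_{1i})(z_{0i}-z_{1i})$ is bounded below by a positive constant. All other terms are nonnegative, so (12) follows.

Part 1 of Theorem 1 is (12) at $t=0$, with $\varepsilon=\varepsilon_0$ and $\alpha=\Gamma^{-1}$. If $\varepsilon\le L_0(t)\le L_*-\varepsilon$, then (7) gives $\varepsilon\le q\le C_\varepsilon|v_0|$. This yields the inequality in part 3.

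### C.2 Early agreement

Work at level $\varepsilon_0$ and put $D=\|H-H_{\rm in}\|$. Lemma 1 gives $|\langle y-p_*,X\rangle|\le\Gamma D+o(1)$. By Lemma 4 for group-constant vectors, at least half the samples have $|z_i-z_{*i}|\ge c|v|$. Since $|v|\le R$, the left side of (7) is at least $c|v|^2$. Therefore

$$c|v|^2\le|v|(\Gamma D+o(1))-q .$$

Using $q\ge-C/t$, we obtain on $(0,T_{\varepsilon_0}]$

$$|v|\le C\big(D+t^{-1/2}\big)+o(1),\qquad q\le CD+o(1).\tag{13}$$

Also $\|H'\|\le C|v|$ and $\int_0^{\tau_0}(N\tau)^{-1/2}d\tau=o(1)$. Gronwall gives $D=o(1)$ up to time $\min\{\tau_0N,T_{\varepsilon_0}\}$. On this interval $q\le o(1)$, so $T_{\varepsilon_0}>\tau_0N$.

Both $|v|^2$ and the left side of (7) are now at most $C/t+o(1)$. Since $b$ and $\|X\|$ are bounded, the same holds for $|b-b_*|^2$, and hence for $\|z-z_*\|^2$. Applying this to both replicas proves part 2.

### C.3 Late agreement

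In this subsection $N$ is fixed, and constants may depend on $N$ and on the trajectory. We work on the event where Lemmas 2 and 5 hold at level $\varepsilon_0$.

**Leaving the plateau.** Suppose $L\ge L_*$ forever. Lemma 2 gives $\int_0^\infty|v|\,dt<\infty$. Hence $W$ is bounded and $|\dot W|+|\dot\theta|\le C|v|$, so $W$ and $\theta$ converge. By (6), $|u-u_*|$ is nonincreasing. It is square-integrable by Lemma 2, so $u\to u_*$. The trajectory thus converges to a critical point with $v=0$.

At that point the $(W,W)$ block of the Hessian vanishes. The derivative of $\nabla_WL$ in a unit direction $e$ of $v$ is

$$-N^{-1}\sum_i(y_i-p_{*i})\nabla\psi(h_i)\xi_i^\top .$$

This is nonzero by (H2) and the linear independence of the $\xi_i$. The Hessian therefore has a negative eigenvalue.

We use the following result from [21]. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points converging to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of our flow. By (H4), the case $L\ge L_*$ forever has probability zero on our event.

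**Reaching zero loss.** Choose $t_0$ with $q(t_0)>0$. For $t\ge t_0$, (7) and the energy bound give

$$q(t_0)\le|v|\,\|X\|\le C|v|(1+|W|)\le C|v|\sqrt{1+t}.$$

By (4), $-\dot L\ge c\|r\|^2/(1+t)$. At fixed $N$, a positive lower bound on $L$ gives one on $\|r\|$. Since $\int dt/(1+t)$ diverges, $L\to0$. For squared loss, $S\le2(L_0+L_1)$ completes part 4.

**Convergence in KL.** For cross-entropy we need a rate. We apply the normalized-margin argument of Lyu and Li [22] to the readout alone.

Once $NL<\log2$, define $x>0$ by $\log(1+e^{-x})=NL$, and put $\rho=1-e^{-NL}$. Every margin $(2y_i-1)z_i$ is at least $x$. Also $\sum_i|r_i|=\sum_i(1-e^{-\ell(z_i,y_i)})\ge\rho$. Therefore $u\cdot\dot u\ge x\rho/N$, and

$$\rho\,\dot x=-N\dot L\ge N\frac{(u\cdot\dot u)^2}{|u|^2}\ge x\rho\,\frac{u\cdot\dot u}{|u|^2}.$$

Thus $x/|u|$ is nondecreasing. It follows that $-\dot L\ge(x\rho/(N|u|))^2\ge cL^2$, so $L=O(1/t)$ and $|p_{0i}-p_{1i}|=O(1/t)$.

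Finite energy gives $|u|+|W|=o(\sqrt t)$, so $|z_i|\le C(1+|u|)(1+|W|)=o(t)$. Hence $S(t,t)\to0$, proving part 4.

### C.4 Duration of the intermediate stage

Return to constants depending only on $\Gamma$, and work at level $\varepsilon_0$. For $\varepsilon<\varepsilon_0$, let $\tau_1$ be the slow time at which $q=\varepsilon$. It is finite by C.3 and exceeds $\max\{1,\tau_0\}$ by C.2.

At $\tau=1$, both $D$ and $|q|$ are $o(1)$. Integrating $|v|\le Cq'/\sqrt{|q|}$ from there gives $D(\tau_1)\le C\sqrt\varepsilon+o(1)$. By (13) and Gronwall, $q\le C\sqrt\varepsilon+o(1)$ until slow time $\min\{\tau_1+1,T_{\varepsilon_0}/N\}$. For small $\varepsilon$ this is below $\varepsilon_0$. The loss therefore stays in $[\varepsilon_0,L_*-\varepsilon]$ throughout $[\tau_1,\tau_1+1]$. This completes Theorem 1. ∎

## D. Proof of the discrepancy law

We bound the two remainders in (2) while both losses are at least $\varepsilon$.

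### D.1 Stationarity of the readout

We have $\|\Pi r\|+|\langle r,z\rangle|\le C_\varepsilon|\nabla_uL|$ and $\|z\|\le C_\varepsilon$. The first remainder is therefore at most $C_\varepsilon\delta'$ when both readout gradients have norm at most $\delta'$. Since $\int|\nabla_uL|^2dt\le C$, each replica violates this on a set of times of measure at most $C/\delta'^2$.

Now suppose $\lambda K^2\to0$. By (H3) and $\|H\|\le2\sqrt n+C_\varepsilon$, we have $|\dot\theta|\le C_\varepsilon\lambda K$. For every fixed $e$, the feature vector thus moves at speed at most $C_\varepsilon(N^{-1}+\lambda K^2)=o(1)$.

Fix a constant $t_1$ and a time $t\in[t_1,T_\varepsilon]$. The function $\mathcal L_t$ has a $C_\varepsilon$-Lipschitz gradient. One gradient step from $u(t)$ gives $u^\circ$ with

$$|u^\circ|\le C_\varepsilon,\qquad\mathcal L_t(u^\circ)\le L(t)-c_\varepsilon|\nabla_uL(t)|^2 .$$

For $s\in[t-t_1,t]$, we have $\mathcal L_s(u^\circ)=\mathcal L_t(u^\circ)+o(1)$ and $L(s)\ge L(t)$. Integrating (6) over this window yields

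$$|\nabla_uL(t)|^2\le C_\varepsilon/t_1+o(1).$$

For a large constant $t_1$, all exceptional times therefore lie in $[0,t_1]$.

### D.2 Orthogonality of the replicas' fluctuations

For $Y\in\mathcal X$, let $Y^\circ$ be the map obtained by replacing $G$ with $I$ in each step, keeping the input $H_{\rm in}$. On $\mathcal E$, discrete Gronwall gives

$$\|Y(H_{\rm in})-Y^\circ(H_{\rm in})\|\le C_\varepsilon|G-I|_{\rm op}=o(1).$$

Adjoin a net for $(b,\alpha)$. We obtain a deterministic family of $e^{o(N)}$ maps $Z=b+\alpha Y^\circ$ that approximates every $z(t)$, $t\le T_\varepsilon$, within $C_\varepsilon/\sqrt M+o(1)$. Each map is $C_\varepsilon$-Lipschitz, and $\|Z(H_{\rm in})\|\le C_\varepsilon$ on $\mathcal E$.

The coordinate $Z(H_{\rm in})_i$ depends only on the $i$-th row of $H_{\rm in}$ and the cell of $i$. All rows have the same marginal law, so $\mathbb E\mu(Z(H_{\rm in}))$ is constant on cells. For any fixed $a$, it follows that

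$$\mathbb E\langle\mu(Z(H_{\rm in})),a^\perp\rangle=0 .$$

Condition on replica 1, and let $a$ range over its $e^{o(N)}$ approximating vectors. Apply (8) to replica 0 and take a union bound over all pairs $(Z,a)$. With high probability,

$$|\langle p_0(t),z_1(t')^\perp\rangle|\le C_\varepsilon/\sqrt M+o(1),$$

uniformly over the times considered. The same holds with the replicas exchanged. Choose $M$ large and $\delta'$ small. Identity (2) then proves Theorem 2. ∎

### D.3 Proofs of the corollaries

Let $k=1$ and $w=\bar y(1-\bar y)$, so that $\langle y-\bar y,a\rangle=w\,\Delta a$. Outside the exceptional times, $|\operatorname{avg}r|+|\langle r,z\rangle|\le C_\varepsilon\delta'$, where $\delta'$ is as small as we wish.

**Squared loss.** Here $L_*=w/2$ and

$$2L=\langle r,y-z\rangle=w(1-\Delta z)+O(C_\varepsilon\delta').$$

Substituting $\Delta p=\Delta z=1-L/L_*+O(C_\varepsilon\delta')$ into (1) gives (3) when both losses are at least $\varepsilon$.

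If $L_1<\varepsilon$, then $S=\frac12\|r_0-r_1\|^2=L_0+O(\sqrt\varepsilon)$, while the limiting expression in (3) is $L_0+O(\varepsilon)$. The case $L_0<\varepsilon$ is symmetric. Choosing first $\varepsilon$ and then $\delta'$ small proves Corollary 1. ∎

**Cross-entropy.** By (7), $w\,\Delta z\ge L_*-L\ge0$. Since $|r_i|=(2y_i-1)r_i$,

$$w(1-\Delta p)=\langle y-\bar y,r\rangle=\tfrac12\operatorname{avg}|r|+(\tfrac12-\bar y)\operatorname{avg}r .$$

By (5), $\operatorname{avg}|r|\ge\operatorname{Ent}^{-1}(L-C_\varepsilon\delta')$. Substitute these bounds into (1), noting that $1-\Delta p\ge0$. Uniform continuity of $\operatorname{Ent}^{-1}$ proves Corollary 2. ∎
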